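# IMPERFECT MEDIATING INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

The method of mediating variables [Pearl, 1993], now known as the front-door method, recovers a causal effect in spite of a hidden common cause $U$ of the treatment $X$ and the outcome $Y$. It calls for a variable $Z$ that carries the whole influence of $X$ on $Y$ and is *isolated*, meaning that $U$ does not enter its mechanism. The probability of $Y=y$ when $X$ is set to $x$ is then

$$P^*(y|x)=\sum_z P(z|x)\sum_{x'}P(y|x',z)P(x'). \tag{1}$$

If $X$ itself is isolated, the answer is simply $P(y|x)$. Both facts now belong to a complete theory, which decides for any causal diagram whether an effect is identified [Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006].

That theory leaves the investigator with two difficulties.

1. One must know which variables are isolated, and different guesses lead to different formulas. The resulting estimates can be weighted by tests of the candidate models [Bhattacharya et al., 2026], and notions of identification over a collection of diagrams have been compared [Yvernes et al., 2025]. One would like to know when a single formula is correct under *every* candidate, so that no choice is needed.

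2. Isolation is rarely perfect, and a missing arrow is usually only a weak one. Sensitivity analysis describes the resulting bias for covariate adjustment [Ding & VanderWeele, 2016; Cinelli & Hazlett, 2020], for Eq. (1) [Glynn & Kashin, 2018], and for linear models [Cinelli et al., 2019]. Bounds for a given data set can also be computed numerically [Zeitler & Silva, 2022; Jiang et al., 2023; Duarte et al., 2024]. To our knowledge, there is no general graphical rule for the error of the *best possible* method.

This paper resolves both difficulties, under the conditions listed below, for acyclic diagrams of any size. As in Pearl's model, nothing is assumed about the dimension or internal structure of $U$.

The basic idea can be seen on a chain $X\to M\to Z\to Y$. Suppose $Z$ is isolated and $Y$ is not. Suppose also that one of $X$ and $M$ is isolated, but we do not know which. Put

$$q(y|x,z)=\sum_m P(m|x)P(y|x,m,z),\qquad \bar q(y|z)=\sum_{x'}P(x')\,q(y|x',z),$$

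and consider

$$F=\sum_z P(z,y|x)\,\frac{\bar q(y|z)}{q(y|x,z)}. \tag{2}$$

If $M$ is isolated, then $q(y|x,z)=P(y|x,z)$ and Eq. (2) becomes Eq. (1), which is correct in that case. If $X$ is isolated, then $q$ does not depend on $x$, a constraint known from [Robins, 1986; Verma & Pearl, 1990]. Eq. (2) then becomes $P(y|x)$, which is again correct. When neither variable is quite isolated, its error is at most of the order of the *product* of the two imperfections. This resembles the mixed bias of doubly robust estimators [Rotnitzky et al., 2021], except that here the factors measure errors in the causal assumptions themselves.

Our two theorems say how far this idea reaches. They concern finite-valued variables with a positive joint distribution, and allow arbitrary sets of treatments and outcomes. A *causal path* $v_0\to\cdots\to v_k$ is an initial stretch of a directed path from a treatment to an outcome that meets no other treatment.

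1. **One formula for many diagrams (Theorem 3.4).** Take any list of candidates for the set of variables that $U$ affects. A differentiable formula correct under all of them exists if and only if there is no causal path whose last variable shares a candidate with each of the earlier ones. We construct the formula whenever it exists.

2. **The smallest attainable error (Theorem 4.2).** Let $W_{vt}$ bound the confounding between $v$ and $t$. The smallest worst-case error of any method is, up to constant factors,

$$\omega=\max_{\text{causal paths }v_0\to\cdots\to v_k}\ \ \min_{i<k}\ W_{v_iv_k}. \tag{3}$$

The constants in the second result depend only on the number of variables and a lower bound on the observed probabilities. The table $W$ must satisfy a coherence inequality. That inequality is automatic when $W_{vt}=\gamma_v\gamma_t$, where $\gamma_v$ bounds the influence of $U$ on $v$. The theorem also gives the exact order when every missing arrow may be present with strength $\delta$, provided each non-treatment variable that follows a treatment is an outcome or leads to one without passing through a treatment.

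## 2 An Example: A Mediator That May Not Be Clean

In Pearl's example, smoking ($X$) acts on cancer ($Y$) through tar deposits ($Z$), while a genotype ($U$) affects both smoking and cancer. Even if the deposition of tar is a purely physical process, a skeptic may object that the genotype also affects how much smoke is inhaled ($M$). We therefore measure $M$ as well.

For a hypothetical population, let $U=\pm1$ with equal probabilities, let the other variables take values 0 and 1, and let

$$\begin{aligned}
P(X=1|u)&=.5+\alpha_1u, & P(M=1|x,u)&=.25+.5x+\alpha_2u,\\
P(Z=1|m)&=.1+.8m, & P(Y=1|z,u)&=.4+.2z+.3u.
\end{aligned}$$

Smoking raises the risk of cancer by $.08$, whatever $\alpha_1$ and $\alpha_2$ may be. Table 1 shows what three formulas report for this difference, given unlimited data.

| $\alpha_1$ | $\alpha_2$ | No adjustment | Eq. (1) | Eq. (2) |
|---|---|---|---|---|
| .04 | 0 | .1280 | .0800 | .0800 |
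| 0 | .10 | .0800 | .1257 | .0800 |
| .04 | .10 | .1306 | .1300 | .0835 |
| .02 | .05 | .1046 | .1037 | .0809 |

Table 1

In the third row the two familiar formulas agree with each other, and both are too high by more than 60%. Eq. (2) is too high by about 4%. Halving the two imperfections roughly halves the errors of the familiar formulas and quarters that of Eq. (2).

We first derive the general form of Eq. (2). We then bound its error and show that no method does better in order of magnitude.

## 3 One Formula for Many Diagrams

Number the observed variables $V=\{1,\dots,n\}$ in causal order. Each has a finite range with at least two values, and $w=(w_1,\dots,w_n)$ denotes a joint value. A *model* consists of a distribution $\mu$ for $U$, on an arbitrary space, and a conditional distribution $p_v(w_v|w_1,\dots,w_{v-1},u)$ for each $v$. Following [Tian & Pearl, 2002], put

$$Q[S](w)=\int\prod_{v\in S}p_v\,d\mu,\qquad S\subseteq V. \tag{4}$$

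The observed distribution is $P=Q[V]$, and we always assume $P>0$.

Fix disjoint nonempty sets $X,Y\subseteq V$ and a value $x$ of $X$. The causal effect $P^*(y|x)$ is the sum of $Q[V\setminus X]$ over the variables outside $X\cup Y$. We write $P^*$ for the vector of these probabilities as $y$ varies.

Let $G$ be a directed graph on $V$ whose arrows respect the order. A model *obeys* $G$ if each $p_v$ depends on earlier observed variables only through the parents of $v$. It is a *$C$-model* if, in addition, every $v\notin C$ is isolated, that is, $p_v$ does not depend on $u$.

Let $D$ be the set of variables outside $X$ that have a directed path to $Y$, possibly of length zero, avoiding $X$. All parents of $D$ lie in $D\cup X$. In a model obeying $G$, summing out the remaining variables in reverse order therefore gives

$$P^*(y|x)=\sum_{w_{D\setminus Y}}Q[D](w),\qquad w_X=x,\ w_Y=y. \tag{5}$$

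Now let $\mathcal C$ be a nonempty family of subsets of $V$, the *candidates*. Write $v\sim t$ if $v\ne t$ and some candidate contains both. A *clique* is a set in which every two distinct members are so related. Every candidate is a clique.

**Definition 3.1** *A* **causal path** *is a directed path $v_0\to\cdots\to v_k$ in $G$ with $k\ge1$, $v_0\in X$ and $v_1,\dots,v_k\in D$. It is* **exposed** *if $v_i\sim v_k$ for every $i<k$.*

### The formula

Assume that no causal path is exposed. We shall recover $Q[D]$ without knowing which candidate is true.

A *kernel on $S$* is a positive function $K(w)$ that sums to one over $w_S$, for every value of the other coordinates. For $s\in S$, the sum $K^{-s}=\sum_{w_s}K$ is a kernel on $S-s$. For $v\in S$ and $T\subseteq S$ define

$$K_v=\frac{\sum_{w_j:\,j\in S,\ j>v}K}{\sum_{w_j:\,j\in S,\ j\ge v}K},\qquad K|T=\prod_{v\in T}K_v. \tag{6}$$

The $K_v$ are the successive conditionals of $K$, and their product over $S$ is $K$. Summing in reverse order shows that $K|T$ is a kernel on $T$.

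Let $R(S)$ consist of $S\setminus D$ and all variables reachable from it by directed paths inside $S$. Note that $T\subseteq S$ implies $R(T)\subseteq R(S)$. For a kernel $K$ on $S$, define a positive function $\Phi(S,K)$ by three rules.

1. If $R(S)$ is empty, $\Phi(S,K)=K$. Otherwise let $s$ be the last member of $R(S)$.

2. If $s\notin D$, then $\Phi(S,K)=\Phi(S-s,K^{-s})$.

3. If $s\in D$, put $T=\{s\}\cup\{v\in S:v\sim s\}$ and $L=K|T$. Then

$$\Phi(S,K)=\Phi(S-s,K^{-s})\ \frac{\Phi(T,L)}{\Phi(T-s,L^{-s})}. \tag{7}$$

The variable $s$ has no child in $S$, since such a child would be a later member of $R(S)$. Moreover, in rule 3,

$$s\notin R(T). \tag{8}$$

Otherwise a path inside $T$ would lead from outside $D$ to $s$. Its part beginning at the last variable outside $D$ would be an exposed causal path. Eq. (8) implies $T\ne S$, so the recursion terminates.

The ratio in Eq. (7) is computed as though $s$ were confounded, in which case all variables in $S\setminus T$ are isolated. If $s$ is in fact isolated, its numerator and denominator may both be wrong. The next lemma shows that their errors then cancel exactly.

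**Lemma 3.2** *Let $r\in S$ and $K=\kappa J$. Here $\kappa$ is a positive conditional distribution of $w_r$ given the parents of $r$, and $J$ is any kernel on $S-r$ that does not depend on $w_r$. Then*

$$K_r=\kappa,\qquad K_v=J_v\quad(v\in S-r). \tag{9}$$

*If also $r\notin R(S)$, then $\Phi(S,K)=\kappa\,\Phi(S-r,J)$.*

*Proof.* For $v>r$, the factor $\kappa$ comes out of both sums in Eq. (6) and cancels. For $v<r$, summation over $w_r$ removes it from both. For $v=r$, it survives only in the numerator. This proves Eq. (9).

For the last assertion, use induction on $|S|$. Since $r\notin R(S)$, we have $R(S-r)=R(S)$. If this set is empty, both sides equal $K$. Otherwise both recursions select the same $s$. This $s$ is not a parent of $r$, so $K^{-s}=\kappa J^{-s}$. By induction,

$$\Phi(S-s,K^{-s})=\kappa\,\Phi(S-s-r,J^{-s}).$$

This settles rule 2. For rule 3 it remains to show that the ratio in Eq. (7) is the same for $(S,K)$ as for $(S-r,J)$.

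If $r\notin T$, then $K|T=J|T$ by Eq. (9), and the ratios coincide. If $r\in T$, then $L=\kappa J'$, where $J'=J|(T-r)$ does not depend on $w_r$. Also $L^{-s}=\kappa (J')^{-s}$. The variable $r$ lies in neither $R(T)$ nor $R(T-s)$. Induction therefore extracts $\kappa$ from both numerator and denominator, and it cancels. ∎

**Lemma 3.3** *If $C$ is a clique, then $\Phi(S,Q[S])=Q[S\cap D]$ for every $S$ in every $C$-model.*

*Proof.* Three facts follow from Eq. (4).

(a) $Q[S]\ge P>0$, and $Q[S]$ is a kernel on $S$. Summing it over the members of $S$ later than $v$ leaves $Q[\{j\in S:j\le v\}]$.

(b) If $s$ has no child in $S$, then $Q[S]^{-s}=Q[S-s]$, which does not depend on $w_s$.

(c) If $v\in S$ is isolated, then $Q[S]=p_vQ[S-v]$. Together with (a), this gives $Q[S]_v=p_v$.

Use induction on $|S|$. In rule 1 we have $S\subseteq D$, and rule 2 follows from (b). In rule 3, the first factor of Eq. (7) is $Q[(S-s)\cap D]$. We must show that the ratio equals

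$$Q[S\cap D]\,/\,Q[(S-s)\cap D]. \tag{10}$$

Suppose $s\in C$. Since $C$ is a clique, every variable in $S\setminus T$ is isolated. By (c),

$$L=Q[S]\Big/\prod_{v\in S\setminus T}p_v=Q[T].$$

By (b) and induction, the ratio is $Q[T\cap D]/Q[(T-s)\cap D]$. Multiplying above and below by the product of $p_v$ over $(S\setminus T)\cap D$ gives (10).

Suppose $s\notin C$. Then $Q[S]=p_sQ[S-s]$, and Eq. (9) gives $L=p_sJ'$ with $J'=Q[S-s]\,|\,(T-s)$. The kernel $J'$ does not depend on $w_s$, so $L^{-s}=J'$. By Eq. (8), Lemma 3.2 applies to $T$ with $r=s$, and the ratio is $p_s$. By (c), this again equals (10). ∎

In view of Eq. (5), the formula

$$F_y(P)=\sum_{w_{D\setminus Y}}\Phi(V,P)(w),\qquad w_X=x,\ w_Y=y, \tag{11}$$

equals $P^*(y|x)$ in every $C$-model with $C$ a clique. The coordinates outside $D\cup X$ are held at arbitrary fixed values. Since $F$ is built from sums, products and ratios of positive quantities, it is smooth on the set of all positive distributions.

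### Two explanations of the same data

For the converse, take any causal path $v_0\to\cdots\to v_k$. Continue it inside $D$ to a variable $v_m\in Y$, where $m\ge k$. We construct two models with the same observed distribution. In one the path transmits an effect, and in the other it does not.

Divide the range of each variable into two nonempty parts, called its *signs* $+1$ and $-1$. Each mechanism first draws a sign and then a value uniformly from that part. Variables off the path have independent fair signs. Write $\sigma_i$ for the sign of $v_i$, and take as reference mechanisms

$$\pi_0=\tfrac12,\qquad \pi_i=\tfrac12\left(1+\tfrac12\sigma_i\sigma_{i-1}\right)\quad(i\ge1).$$

Put $c_i=2^{\,i+1-k}$, $e_0=c_0\sigma_0$, and $e_i=c_i\sigma_i-c_{i-1}\sigma_{i-1}$ for $0<i<k$. Each $e_i$ has conditional mean zero under $\pi_i$, and

$$|e_i|\le\tfrac32,\qquad \pi_i|e_i|\le\tfrac12,\qquad \sum_{i<k}e_i=\sigma_{k-1}. \tag{12}$$

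In the *first model*, every variable is isolated. The sign $\sigma_k$ has conditional probability $\frac12(1+\theta\sigma_k\sigma_{k-1})$, and each other $\sigma_i$ follows $\pi_i$.

In the *second model*, $U=(I,\xi)$, where $I$ is uniform on $\{0,\dots,k-1\}$ and $\xi$ is an independent fair sign. For parameters $|\epsilon_i|\le\frac13$ and $0\le g\le\frac12$, the mechanisms are

$$\pi_i\left(1+\epsilon_i\,\xi\,e_i\,\mathbf 1_{I=i}\right)\ \ (i<k),\qquad \tfrac12(1+g\,\xi\,\sigma_k)\ \ (i=k),\qquad \pi_i\ \ (i>k). \tag{13}$$

Averaging over $U$, the signs on the path have distribution

$$\frac12\Big(1+\frac gk\,\sigma_k\sum_{i<k}\epsilon_ie_i\Big)\prod_{i\ne k}\pi_i .$$

By Eq. (12), the two models have the same observed distribution when

$$\epsilon_0=\cdots=\epsilon_{k-1}=\epsilon,\qquad \theta=g\epsilon/k. \tag{14}$$

Now set $X=x$, which fixes $\sigma_0$. The mean of $\sigma_m$ becomes

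$$2^{1-m}\theta\,\sigma_0\ \text{ in the first model},\qquad 0\ \text{ in the second}. \tag{15}$$

The second value holds for all $\epsilon_0,\dots,\epsilon_{k-1}$, because $\sigma_k$ remains a fair sign.

Suppose the path is exposed and some differentiable formula is correct under all candidates. Take $g=\frac12$. Let $h(\epsilon_0,\dots,\epsilon_{k-1})$ be the mean of $\sigma_m$ that the formula reports from the observed distribution of the second model.

If only $\epsilon_i$ is nonzero, $U$ affects only $v_i$ and $v_k$, which lie in a common candidate. Hence $h$ vanishes on every coordinate axis, and its gradient at the origin is zero. But the first model is a $C$-model for every $C$. Eqs. (14) and (15) therefore give $h(\epsilon,\dots,\epsilon)=2^{-m}\sigma_0\epsilon/k$, whose derivative is not zero. This is a contradiction.

We have proved the following.

**Theorem 3.4** *Let $\mathcal C$ be a nonempty family of candidates. There is a differentiable function of the positive observed distribution that equals $P^*$ in every $C$-model, for every $C\in\mathcal C$, if and only if no causal path is exposed. In that case Eq. (11) is such a function.*

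The condition can be checked by one graph search for each possible endpoint. It depends on the candidates only through the pairs that they contain.

## 4 The Smallest Attainable Error

We now let every assumption hold only approximately. Let $\bar p_v=\int p_v\,d\mu$ be the population average of the mechanism of $v$, and put

$$d_v(u)=\max_w|p_v-\bar p_v|,\qquad \rho_{vt}=\int d_v\,d_t\,d\mu\quad(v\ne t). \tag{16}$$

Thus $\rho_{vt}$ measures how much $U$ disturbs two mechanisms in the same individuals. It is zero if either variable is isolated. If each $d_v$ is at most $\gamma_v$, even just in root mean square, then $\rho_{vt}\le\gamma_v\gamma_t$.

**Definition 4.1** *Let $W$ be a symmetric table with entries $W_{vt}\in[0,1]$ for $v\ne t$, and let $\delta\in[0,1]$ and $\eta>0$. A model is* **admissible** *if*

1. *$\rho_{vt}\le W_{vt}$ for all $v\ne t$;*
2. *changing one earlier variable that is not a parent of $v$ in $G$ changes $p_v$ by at most $\delta$;*
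3. *$P(w)\ge\eta$ for all $w$.*

*The table is* **coherent** *if $W_{vt}\ge a_va_t$ for all $v\ne t$, where $a_v=\max_{j\ne v}W_{vj}$.*

Every product table $W_{vt}=\gamma_v\gamma_t$ with $\gamma_v\in[0,1]$ is coherent. So is every table whose entries lie between $\epsilon^2$ and $\epsilon$ for some $\epsilon$.

Define $\omega$ by Eq. (3), and put

$$\beta=\max\{W_{vt}:v\in X,\ t\notin X,\ v<t\},\qquad \Omega=\min(\omega+\delta,\ \beta). \tag{17}$$

An empty maximum is zero. Since $\omega\le\beta$, we have $\Omega=\omega$ when $\delta=0$.

Errors are measured in the norm $\|f\|=\sum_y|f_y|$. Constants implied by $O(\cdot)$ depend only on $n$ and $\eta$. This is possible because an admissible model has at most $1/\eta$ joint values, so only finitely many formulas (11) can arise.

### Upper bound

Let $W$ be coherent, and suppose first that $\delta=0$. Declare

$$v\sim t\quad\text{if and only if}\quad W_{vt}>\omega, \tag{18}$$

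and take the cliques of this relation as candidates. By the definition of $\omega$, no causal path is exposed. Let $F$ be the corresponding formula (11).

Given an admissible model, we turn the influence of $U$ on separately at each variable. For $\lambda\in[0,1]^n$, consider the model with mechanisms

$$p_v^\lambda=(1-\lambda_v)\,\bar p_v+\lambda_v\,p_v .$$

Let $P^\lambda$ be its observed distribution, and let $b(\lambda)$ be $F(P^\lambda)$ minus its causal effect. We wish to bound $b(1,\dots,1)$.

The distribution $P^\lambda$ is a convex combination of the products $Q[B]\prod_{v\notin B}Q[\{v\}]$ over $B\subseteq V$. Each factor is at least $P\ge\eta$, so $P^\lambda\ge\eta^n$. On the compact set of such distributions, the first two derivatives of $F$ are $O(1)$.

Write $\partial_v$ for differentiation in $\lambda_v$. Since $p_v-\bar p_v$ has mean zero,

$$\partial_vP^\lambda=\int(p_v-\bar p_v)\Big(\prod_{j\ne v}p_j^\lambda-\prod_{j\ne v}\bar p_j\Big)d\mu .$$

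The second bracket is at most $\sum_{j\ne v}d_j$ in absolute value. Hence $|\partial_vP^\lambda|\le na_v$.

For $v\ne t$, differentiating Eq. (4) shows that $\partial_v\partial_t$ of any $Q[S]$ in this model is at most $W_{vt}$ in absolute value. This covers $P^\lambda$ and each term of the causal effect. The chain rule and coherence now give

$$\|\partial_v\partial_tb\|=O(W_{vt}+a_va_t)=O(W_{vt})\qquad(v\ne t). \tag{19}$$

Let $\mathbf 1_B$ be the indicator vector of $B$. By inclusion and exclusion,

$$b(\mathbf 1_V)=\sum_{S\subseteq V}\Delta(S),\qquad \Delta(S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,b(\mathbf 1_B). \tag{20}$$

If $S$ is a clique, so is every $B\subseteq S$. The model at $\lambda=\mathbf 1_B$ is a $B$-model, so $b(\mathbf 1_B)=0$ by Lemma 3.3. Thus $\Delta(S)=0$.

If $S$ is not a clique, it contains a pair $v,t$ with $W_{vt}\le\omega$. Then $\Delta(S)$ is a signed sum of $2^{|S|-2}$ mixed second differences of $b$ in $\lambda_v$ and $\lambda_t$. Each is an integral of $\partial_v\partial_tb$ over a unit square, and is $O(\omega)$ by Eq. (19). We conclude that

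$$\|F(P)-P^*\|=O(\omega). \tag{21}$$

Now allow $\delta>0$. In each $p_v$, hold the earlier non-parents at fixed values. The resulting model obeys $G$, and no $d_v$ has increased. Each $p_v$ has changed by at most $n\delta$, so each $Q[S]$ has changed by at most $n^2\delta$.

If $n^2\delta\le\eta/2$, Eq. (21) applies to the new model with $\eta/2$ in place of $\eta$. Since $F$ is Lipschitz on distributions bounded below by $\eta/2$, its error in the original model is $O(\omega+\delta)$. If $n^2\delta>\eta/2$, the same bound holds because $F(P)$ and $P^*$ are $O(1)$.

Alternatively, replace $G$ by the complete graph in the given order, which every model obeys. For that graph the quantity (3) is at most $\beta$, as the term $i=0$ shows. Its formula therefore has error $O(\beta)$. Using the first formula when $\omega+\delta\le\beta$, and the second otherwise, gives error $O(\Omega)$.

### Lower bound

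Let $N$ be the number of joint values of $V$, and assume $\eta\le8^{-n}/N$. In the two models matched by Eq. (14), every sign has conditional probability at least $1/8$, so $P\ge\eta$.

All $\rho_{vt}$ vanish in the first model. In the second, Eqs. (12) and (13) give

$$d_{v_i}\le\tfrac12|\epsilon|\,\mathbf 1_{I=i}\ \ (i<k),\qquad d_{v_k}\le\tfrac12g,$$

and all other $d_v$ vanish. The only strengths that can be nonzero are therefore $\rho_{v_iv_k}\le|\epsilon|g/4$.

If $\omega>0$, choose a causal path attaining it, and take $\epsilon=\omega/3$ and $g=\frac12$. For a product table, take instead $\epsilon=\frac13\min_{i<k}\gamma_{v_i}$ and $g=\frac12\gamma_{v_k}$, which also ensures $d_v\le\gamma_v$ everywhere. In either case both models are admissible and $\theta=\omega/(6k)$. By Eq. (15), their effects are at distance at least

$$2^{1-m}\theta\ \ge\ \frac{2\omega}{3n2^n}.$$

Next suppose $\beta>0$ is attained at a pair $v,t$ with $t\in D$. Use the same construction with $k=1$, $v_0=v$ and $v_1=t$, whether or not $v\to t$ is in $G$. Choose $\epsilon$ and $g$ as above with $\beta$ in place of $\omega$, and then multiply $g$ by $\min(1,\delta/\beta)$. This gives $\theta=\min(\delta,\beta)/6$.

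In the first model, changing $v$ changes $p_t$ by at most $\theta\le\delta$. Both models are therefore admissible, and their effects are at distance at least $2\min(\delta,\beta)/(3n2^n)$. Finally, $\Omega\le\omega+\min(\delta,\beta)$, so one of the two constructions gives distance at least $\Omega/(3n2^n)$.

The two bounds combine into our main result.

**Theorem 4.2** *Let $W$ be coherent, let $0<\eta\le8^{-n}/N$, and define $\Omega$ by Eqs. (3) and (17).*

1. *A formula $F$ of the form (11), chosen from $G$, $W$ and $\delta$ without reference to the data, satisfies*
$$\|F(P)-P^*\|\le A\,\Omega$$
*in every admissible model. The constant $A$ depends only on $n$ and $\eta$.*

2. *Suppose that $\delta=0$, or that every variable outside $X$ that is later than some treatment lies in $D$. Then there are two admissible models with the same observed distribution whose causal effects are at distance at least*
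$$\frac{\Omega}{3n2^n}.$$
*For a product table $W_{vt}=\gamma_v\gamma_t$ with $\gamma_v\in[0,1]$, these models can be chosen with $d_v\le\gamma_v$ everywhere.*

Any method must err by at least half the distance in part 2 on one of the two models. Under the condition of part 2, then, $\Omega$ is the order both of the smallest worst-case error and of the widest set of effects compatible with one observed distribution.

## 5 The Example Revisited

Consider first Pearl's diagram $X\to Z\to Y$. It has two causal paths, ending at $Z$ and at $Y$. For a coherent table, Theorem 4.2 gives an optimal error of order

$$W_{XZ}+\min\left(W_{XY},\ W_{ZY}+\delta\right). \tag{22}$$

Confounding between treatment and mediator is paid for in full. Confounding between treatment and outcome can be exchanged for the other two imperfections of the mediator, whenever these are smaller.

Now return to $X\to M\to Z\to Y$, with $\delta=0$ and a product table having $\gamma_Z=0$, $\gamma_Y=1$ and $0<\gamma_X,\gamma_M<1$. The paths ending at $Z$ and $Y$ contribute nothing to Eq. (3), so $\omega=\gamma_X\gamma_M$. Eq. (18) yields only $X\sim Y$ and $M\sim Y$.

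The recursion begins with $s=Y$, $T=\{X,M,Y\}$ and $L=P(x)P(m|x)P(y|x,m,z)$. The first factor of Eq. (7) is $P(m,z|x)$, and the denominator is $P(m|x)$. In the numerator the recursion selects $s=M$ and returns

$$\bar q(y|z)\ \frac{P(m|x)P(y|x,m,z)}{q(y|x,z)}.$$

Multiplying out and summing over $m$ and $z$ gives Eq. (2). The quadratic error seen in Table 1 is thus guaranteed for arbitrary admissible mechanisms, and its order cannot be improved.

Theorem 3.4 also marks the limit of this protection. Of the three candidates $\{X,Y\}$, $\{M,Y\}$ and $\{Z,Y\}$, any two admit a common formula. The three together admit no differentiable one.

For product tables in general, Eq. (3) reads

$$\omega=\max_{\text{causal paths}}\ \gamma_{v_k}\cdot\min_{i<k}\gamma_{v_i}.$$

Each variable on a causal path is protected by the best isolated variable that precedes it on that path. An isolated treatment and a mediating instrument are two instances of this rule.

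## 6 Discussion

The lower bound in Theorem 4.2 does not use coherence. For an arbitrary table, the upper bound can be applied to the coherent table $\max(W_{vt},a_va_t)$, which adds at most $(\max W)^2$ to $\Omega$.

Some addition is unavoidable. Consider $X\to M\to Z\to Y$ with values $\pm1$. Let $U=(I,\xi)$, with $I$ uniform on $\{1,2,3\}$ and $\xi$ an independent fair sign. Each variable has conditional mean zero except as follows.

- In both models, when $I=1$, $M$ has mean $\xi X/2$ and $Y$ has mean $\xi Z/2$.
- In the first model, $Z$ always has mean $M/12$.
- In the second model, $M$ and $Z$ each have mean $\xi/2$ when $I=2$. When $I=3$, $X$ has mean $\xi/2$ and $Y$ has mean $\xi/24$.

Both models give $16P=1+mz/12+xmzy/12+xy/144$. The mean of $Y$ after setting $X=x$ is $x/144$ in the first and zero in the second. Yet both are admissible for the table with $W_{XY}=W_{MY}=W_{MZ}=1$ and zeros elsewhere, for which $\omega=0$. Coherence therefore cannot simply be dropped.

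The results have three further limits. Theorem 4.2 gives a worst-case order, with constants that may grow rapidly with $n$, and a particular data set may support tighter bounds. We do not exploit known independence among separate hidden causes, which can identify additional effects. And we give all missing arrows one tolerance $\delta$. We have not determined the exact order with independent hidden causes or with a separate strength for each arrow.

Pearl observed that well isolated mechanisms may be hard to find. Eq. (3) shows how well isolated they need to be, and where they must lie, for a given order of accuracy. It can be evaluated from the diagram and the assumed strengths before any data are collected, and so can guide the choice of which mediators to measure.

## References

[Bhattacharya et al., 2026] Bhattacharya, R., Ocelli, I., and Westling, T., "Robust weighted triangulation of causal effects under model uncertainty," arXiv:2603.01119, 2026.

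[Cinelli & Hazlett, 2020] Cinelli, C. and Hazlett, C., "Making sense of sensitivity: Extending omitted variable bias," *Journal of the Royal Statistical Society, Series B*, 82, 39-67, 2020.

[Cinelli et al., 2019] Cinelli, C., Kumor, D., Chen, B., Pearl, J., and Bareinboim, E., "Sensitivity analysis of linear structural causal models," *Proceedings of ICML*, 2019.

[Ding & VanderWeele, 2016] Ding, P. and VanderWeele, T.J., "Sensitivity analysis without assumptions," *Epidemiology*, 27, 368-377, 2016.

[Duarte et al., 2024] Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I., "An automated approach to causal inference in discrete settings," *Journal of the American Statistical Association*, 119, 1778-1793, 2024.

[Glynn & Kashin, 2018] Glynn, A.N. and Kashin, K., "Front-door versus back-door adjustment with unmeasured confounding: Bias formulas for front-door and hybrid adjustments with application to a job training program," *Journal of the American Statistical Association*, 113, 1040-1049, 2018.

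[Huang & Valtorta, 2006] Huang, Y. and Valtorta, M., "Pearl's calculus of intervention is complete," *Proceedings of UAI*, 2006.

[Jiang et al., 2023] Jiang, Z., Wei, L., and Kocaoglu, M., "Approximate causal effect identification under weak confounding," arXiv:2306.13242, 2023.

[Pearl, 1993] Pearl, J., "Mediating instrumental variables," Technical Report, Cognitive Systems Laboratory, UCLA, 1993.

[Robins, 1986] Robins, J.M., "A new approach to causal inference in mortality studies with a sustained exposure period," *Mathematical Modelling*, 7, 1393-1512, 1986.

[Rotnitzky et al., 2021] Rotnitzky, A., Smucler, E., and Robins, J.M., "Characterization of parameters with a mixed bias property," *Biometrika*, 108, 231-238, 2021.

[Shpitser & Pearl, 2006] Shpitser, I. and Pearl, J., "Identification of joint interventional distributions in recursive semi-Markovian causal models," *Proceedings of AAAI*, 2006.

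[Tian & Pearl, 2002] Tian, J. and Pearl, J., "A general identification condition for causal effects," *Proceedings of AAAI*, 2002.

[Verma & Pearl, 1990] Verma, T. and Pearl, J., "Equivalence and synthesis of causal models," *Proceedings of UAI*, 1990.

[Yvernes et al., 2025] Yvernes, C., Devijver, E., Clausel, M., and Gaussier, E., "Identifiability in causal abstractions: A hierarchy of criteria," preprint, 2025.

[Zeitler & Silva, 2022] Zeitler, J. and Silva, R., "The causal marginal polytope for bounding treatment effects," arXiv:2202.13851, 2022.
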